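\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{A Limited Memory Proximal Quasi-Newton Method and the Gradient Complexity of Nonconvex $\ell_1$-Regularized Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small\noindent
We study the number of gradient evaluations needed to find an $\eps$-stationary point of $f+\lambda\|\cdot\|_1$ on $\R^n$, where $f$ may be nonconvex and has a Lipschitz continuous gradient and Hessian. If $\|\nabla f\|\le G$ on the initial level set, this number is governed by the effective dimension $s=\min\{n,4G^2/\lambda^2\}$. We prove two results. (a) For small $\eps$, a regularized proximal SR1 method with memory $\lceil s\rceil$, which uses $G$ and the Lipschitz constants, needs $O(\sqrt s\,\eps^{-3/2})$ gradients. It thus attains the order of the cubically regularized Newton method without second derivatives and uniformly in $n$, which is impossible for $\lambda=0$. (b) For normalized data with $G\ge1$, the better of this method and the proximal gradient method is optimal up to a factor $\log s$ among all deterministic methods using function values, gradients and Hessian-vector products. This holds for small $\eps$, provided that $\lambda\ge\min\{1,s\eps\}$ and $s\ge\eps^{-\gamma}$ for some fixed $\gamma>0$.
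\end{abstract}

{\small\noindent\textbf{\textit{AMS Subject Classifications---}} 49M15, 65K05, 68Q25, 90C06, 90C26, 90C53, 90C60}

\section{Introduction}

The subject of this paper is the composite problem
\begin{equation}\label{eq:problem}
 \min_x\ \psi(x):=f(x)+\varphi(x),\qquad \varphi(x):=\lambda\|x\|_1,
\end{equation}
with a weight $\lambda>0$ and a possibly nonconvex function $f:\R^n\to\R$ whose gradient and Hessian are Lipschitz continuous. Least squares, logistic and Student's $t$-losses are typical examples. In such applications $n$ is large and each gradient requires a pass through the data, while the proximity operator of $\varphi$ is cheap.

Proximal quasi-Newton methods try to save gradients by working harder on the subproblem
\[
 \min_d\ f(x^k)+\nabla f(x^k)^Td+\tfrac12d^T(B_k+\mu_kI)d+\varphi(x^k+d).
\]
Kanzow and Lechner \cite{KL} showed how to solve it efficiently for limited memory matrices $B_k$, by joining compact representations \cite{BNS} with the proximal calculus of \cite{BFO}. On their larger test problems, the resulting method is considerably faster than first-order methods. Their global theory, on the other hand, covers every bounded sequence $\{B_k\}$ and therefore cannot show a benefit of the quasi-Newton information. The same applies to the $O(\eps^{-2})$ bounds for reaching an $\eps$-stationary point in \cite{ABO,LW}, which have the order of the proximal gradient method. The sequel \cite{DDK} weakens the assumptions and adds rates under the Kurdyka--\L ojasiewicz property. This leaves two questions. Can a limited memory method provably save gradients on nonconvex problems of arbitrary size? If so, how many can be saved?
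\bigskip

\noindent
For $\varphi=0$, the complexity is well understood. Cubic regularization with exact Hessians takes $O(\eps^{-3/2})$ iterations \cite{NP}. With gradients only, the best dimension-free order is $\eps^{-7/4}$; see \cite{LiLin} for the upper and \cite{Zhou} for the lower bound. If a dependence on $n$ is accepted, then $O(n+n^{1/3}\eps^{-3/2})$ gradients suffice up to logarithms \cite{ABSZ}. Lower bounds for the underlying tradeoff between gradients and Hessians are given in \cite{Wu}.

For composite problems, Doikov and Grapiglia \cite{DG} obtain $O(n+\sqrt n\,\eps^{-3/2})$ evaluations by reusing dense finite difference Hessians. Wang, Fadili and Ochs \cite{WFO1,WFO2} prove dimension-dependent rates for regularized proximal SR1 methods with full memory. Recently, it was shown in \cite{Barrier} that deterministic first-order methods cannot improve the dimension-free order $\eps^{-2}$ over the class of all convex regularizers, even for quadratic $f$. For very large $n$, these results offer nothing beyond the proximal gradient method.

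We show that, for problem \eqref{eq:problem}, the role of $n$ is taken over by the \emph{effective dimension}
\begin{equation}\label{eq:s}
 s:=\min\{n,\ 4G^2/\lambda^2\},
\end{equation}
where $G$ bounds $\|\nabla f\|$ on the initial level set. Such a bound is automatically available for nonnegative losses. Our results are the following.
\begin{itemize}
\item For small $\eps$, a regularized proximal SR1 method with memory $\lceil s\rceil$ and one gradient per iteration stops after $O(\sqrt s\,\eps^{-3/2})$ iterations (Theorem~\ref{thm:upper}). For a nonnegative loss, this is $O(\lambda^{-1}\eps^{-3/2})$ with a constant that depends only on $\psi(x^0)$ and the two Lipschitz constants. No convexity, error bound, nondegeneracy or restricted eigenvalue condition is assumed. The total number of soft-thresholding operations is $O(\eps^{-2})$.
\item Normalize the Lipschitz constants and the initial gap to one. Let $G\ge1$, $\lambda\ge\min\{1,s\eps\}$, and $s\ge\eps^{-\gamma}$ for some fixed $\gamma>0$. Then, for small $\eps$, the deterministic complexity of \eqref{eq:problem} is
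\[
 \min\big\{\sqrt s\,\eps^{-3/2},\ \eps^{-2}\big\}
\]
up to a factor $O(\log s)$ (Theorem~\ref{thm:lower}). The lower bound holds for methods that know $\varphi$, have unlimited memory, solve any subproblem for free, and may use Hessian-vector products.
\end{itemize}
Thus an $\ell_1$-term makes the problem easier than a smooth one if $s$ is well below $\eps^{-1/2}$, and it can make it harder if $s$ is well above this value. In the range $\eps^{-\gamma}\le n\le\eps^{-1}$, it also follows that the factor $\sqrt n$ in \cite{DG} is optimal for deterministic methods up to a logarithm, in contrast to the factor $n^{1/3}$ for smooth problems. We are not aware of an earlier dimension-free gradient bound of order $\eps^{-3/2}$ for \eqref{eq:problem}, or of a lower bound with this dependence on the dimension.

Section~\ref{sec:prelims} contains the assumptions and two facts on the stationarity measure. The method is stated in Section~\ref{sec:method} and analyzed in Section~\ref{sec:upper}. Section~\ref{sec:lower} is devoted to the lower bound, and Section~\ref{sec:final} lists what remains open.

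Notation: $\|\cdot\|$ is the Euclidean norm, or the induced norm of a matrix or a higher derivative, and $\preceq$ is the Loewner order. We write $e_i$ for the unit vectors, $\one$ for the vector of ones, and $x_{\mathcal I}$ for the subvector (or, for a matrix, the rows) with indices in $\mathcal I$. Inequalities, $|x|$, $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and scalar functions of vectors are understood componentwise. Logarithms are natural, and smooth means $C^\infty$.

\section{Preliminaries}\label{sec:prelims}

\begin{ass}\label{ass}
There are constants $L,M,\Delta>0$ and $G\ge\lambda/2$ such that:
\begin{itemize}
\item[(a)] $\nabla f$ and $\nabla^2f$ are Lipschitz continuous with constants $L$ and $M$, respectively.
\item[(b)] $\psi(x^0)-\inf\psi\le\Delta$.
\item[(c)] $\|\nabla f(x)\|\le G$ whenever $\psi(x)\le\psi(x^0)$.
\end{itemize}
\end{ass}

\noindent
The requirement $G\ge\lambda/2$ merely ensures $s\ge1$. If (a) holds and $f\ge0$, then $\|\nabla f(x)\|^2\le2Lf(x)\le2L\psi(x)$. In this case, (b) and (c) hold with $\Delta=\psi(x^0)$ and any $G\ge\sqrt{2L\psi(x^0)}$.

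By (c), at most $s$ components of $\nabla f(x)$ exceed $\lambda/2$ in absolute value at any point of the level set. This elementary count motivates \eqref{eq:s}; a similar dependence on $\lambda^{-2}$ occurs in sketching bounds for the LASSO \cite{Mai}. Note that the set of these components changes with $x$.

Let $\prox_\varphi(x):=\arg\min_y\{\varphi(y)+\frac12\|y-x\|^2\}$ and $\partial\psi:=\nabla f+\partial\varphi$. As in \cite{KL}, we use the residual
\[
 r(x):=\prox_\varphi\big(x-\nabla f(x)\big)-x
\]
and call $x$ \emph{$\eps$-stationary} if $\|r(x)\|\le\eps$.

\begin{lem}\label{lem:residual}
Let $\varphi$ be any proper, lower semicontinuous, convex function.
\begin{itemize}
\item[(a)] Every $v\in\partial\psi(x)$ satisfies $\|r(x)\|\le\|v\|$. For $\varphi=\lambda\|\cdot\|_1$, we even have $|r(x)|\le|v|$, and $r_i(x)=0$ whenever $x_i=0$ and $|\nabla_if(x)|\le\lambda$.
\item[(b)] $\dist\big(0,\partial\psi(x+r(x))\big)\le(1+L)\|r(x)\|$.
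\end{itemize}
\end{lem}

\begin{proof}
We have $x=\prox_\varphi(x-\nabla f(x)+v)$. Hence (a) follows from the nonexpansiveness of $\prox_\varphi$, which is componentwise soft-thresholding in the $\ell_1$-case. Part (b) follows from $-r(x)-\nabla f(x)\in\partial\varphi(x+r(x))$.
\end{proof}

\section{The Regularized Limited Memory Proximal SR1 Method}\label{sec:method}

We use a fixed regularization parameter $\mu$ and the model
\[
 \hat q_k(d):=f(x^k)+\nabla f(x^k)^Td+\tfrac12d^T(B_k+\mu I)d+\varphi(x^k+d),\qquad B_k:=2LI-U_kU_k^T,
\]
where $U_k$ has at most $m$ columns. The matrix $B_k$ approximates the Hessian from above. After each step, it is first moved slightly towards $2LI$ to allow for the change of the Hessian. It then receives an SR1 update. Finally, the factor is compressed without changing those rows of the approximation which belong to large gradient components.

\begin{alg}[Regularized Limited Memory Proximal SR1 Method]\label{alg}\leavevmode
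\begin{itemize}
\item[(S.0)] Choose $x^0\in\R^n$, $\eps>0$, $\mu\in(0,2L]$ and $m\in\{1,\dots,n\}$. Set $\varrho:=\mu/(2M)$, $U_0:=0$, $d^{-1}:=0$ and $k:=0$.
\item[(S.1)] If $\|r(x^k)\|\le\eps$: STOP.
\item[(S.2)] Find $d^k$ with $\|d^k\|\le\varrho$ and $\hat q_k(d^k)\le\hat q_k(0)$ such that
\[
 \|d^k\|=\varrho\qquad\text{or}\qquad\dist\big(0,\partial\hat q_k(d^k)\big)\le\eps/2 .
\]
Set $x^{k+1}:=x^k+d^k$ and $y^k:=\nabla f(x^{k+1})-\nabla f(x^k)$.
\item[(S.3)] Set $\theta_k:=M(\|d^{k-1}\|+\|d^k\|)/(2L)$, $\tilde B_k:=2LI-(1-\theta_k)U_kU_k^T$, $z^k:=\tilde B_kd^k-y^k$, and
\[
 \hat U_k:=\Big[\sqrt{1-\theta_k}\,U_k\quad z^k\big/\sqrt{(z^k)^Td^k}\Big],
\]
where the last column is omitted if $z^k=0$.
\item[(S.4)] Let $\mathcal J_k$ consist of the indices of $m$ largest entries of $|\nabla f(x^{k+1})|$. Let the columns of $Z_k$ be an orthonormal basis of the row space of $(\hat U_k)_{\mathcal J_k}$, and set $U_{k+1}:=\hat U_kZ_k$.
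\item[(S.5)] Increase $k$ by one and return to (S.1).
\end{itemize}
\end{alg}

\noindent
The method stores $O(mn)$ numbers, and (S.3), (S.4) take $O(m^2n)$ operations. The model may be nonconvex, but (S.2) does not ask for a global minimizer. It can be realized by the iteration
\begin{equation}\label{eq:inner}
 p^0:=0,\qquad p^{j+1}:=\prox_{\varphi/(2L+\mu)}\Big(x^k-\frac{\nabla f(x^k)-U_kU_k^Tp^j}{2L+\mu}\Big)-x^k .
\end{equation}
If $\|p^{j+1}\|\ge\varrho$, we return the point of norm $\varrho$ on the segment $[p^j,p^{j+1}]$. Otherwise, we return $p^{j+1}$ as soon as $\|p^{j+1}-p^j\|\le\eps/(6L)$. A step of \eqref{eq:inner} costs $O(mn)$ operations and does not access $f$.
\bigskip

\noindent
Let us relate the method to earlier work. The regularized limited memory model is that of \cite{KL}, where $\mu$ is adapted by a ratio test instead. Keeping an SR1 matrix above the Hessian by a correction step, and measuring progress by its trace, goes back to Rodomanov and Nesterov \cite{RN}. Wang, Fadili and Ochs \cite{WFO1,WFO2} carried this technique over to regularized proximal methods. Working sets are common in $\ell_1$-solvers, see, e.g., \cite{ST}, and an aggregation of BFGS pairs without loss of information appears in \cite{BCZ}. The new ingredients here are the compression (S.4) and a trace with gradient-dependent weights. Together they remove $n$ from the number of stored vectors and from the iteration bound.

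\section{Global Complexity Theory}\label{sec:upper}

Throughout this section, Assumption~\ref{ass} holds and $m\ge s$. We put
\[
 \bar M:=M+\frac{L^2}{G},\qquad H_k:=\int_0^1\nabla^2f(x^k+td^k)\,dt,\qquad H_{-1}:=\nabla^2f(x^0),
\]
and $\hat B_k:=2LI-\hat U_k\hat U_k^T$. Then $y^k=H_kd^k$, $\|H_k-H_{k-1}\|\le L\theta_k$, and $\theta_k\le\mu/(2L)\le1$.

\begin{lem}\label{lem:order}
Step (S.3) is well-defined, and $-LI\preceq H_k\preceq\hat B_k\preceq B_{k+1}\preceq2LI$ for all $k$. Moreover, $(B_{k+1})_{ii}=(\hat B_k)_{ii}$ for $i\in\mathcal J_k$.
\end{lem}

\begin{proof}
Clearly $H_{-1}\preceq B_0$. If $H_{k-1}\preceq B_k$, then
\[
 \tilde B_k=(1-\theta_k)B_k+2L\theta_kI\succeq H_{k-1}+L\theta_kI\succeq H_k .
\]
Thus $E:=\tilde B_k-H_k\succeq0$ and $z^k=Ed^k$. If $z^k=0$, then $\hat B_k=\tilde B_k$. Otherwise $(z^k)^Td^k>0$, and the Cauchy--Schwarz inequality gives
\[
 \hat B_k-H_k=E-\frac{Ed^k(d^k)^TE}{(d^k)^TEd^k}\succeq0 .
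\]
Finally, $B_{k+1}-\hat B_k=\hat U_k(I-Z_kZ_k^T)\hat U_k^T$ is positive semidefinite, and its rows in $\mathcal J_k$ vanish.
\end{proof}

\begin{lem}\label{lem:descent}
We have $\psi(x^{k+1})\le\hat q_k(d^k)-\frac\mu4\|d^k\|^2$. Hence all iterates lie in the initial level set, and $\sum_k\|d^k\|^2\le4\Delta/\mu$. The iteration \eqref{eq:inner} realizes (S.2) and takes at most $N+36L\Delta\eps^{-2}$ steps in total during $N$ outer iterations.
\end{lem}

\begin{proof}
Lemma~\ref{lem:order} yields $\nabla^2f(x^k)\preceq H_{k-1}+\frac M2\|d^{k-1}\|I\preceq B_k+\frac\mu4I$. The remainder of the second-order Taylor expansion is at most $\frac M6\|d^k\|^3\le\frac\mu{12}\|d^k\|^2$. Since $\frac18+\frac1{12}\le\frac14$, the first inequality follows. The next two claims follow from $\hat q_k(d^k)\le\hat q_k(0)=\psi(x^k)$.

The point $p^{j+1}$ minimizes $\hat q_k(p)+\frac12\|U_k^T(p-p^j)\|^2$, which is strongly convex with modulus $2L+\mu$. Consequently, $\hat q_k\le\hat q_k(p^j)$ on $[p^j,p^{j+1}]$, and
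\[
 \hat q_k(p^{j+1})\le\hat q_k(p^j)-L\|p^{j+1}-p^j\|^2,\qquad U_kU_k^T(p^j-p^{j+1})\in\partial\hat q_k(p^{j+1}).
\]
As $\|U_kU_k^T\|\le3L$, the returned point satisfies (S.2). Each inner step except the last one reduces $\hat q_k$ by at least $\eps^2/(36L)$. The count now follows from $\hat q_k(0)-\hat q_k(d^k)\le\psi(x^k)-\psi(x^{k+1})$.
\end{proof}

\noindent
Next we bound the total size of the SR1 corrections on the relevant components. Define the weights
\[
 \omega_i^k:=\min\big\{1,\ (4|\nabla_if(x^k)|/\lambda-2)_+\big\}\quad\text{if }s<n,\qquad\omega_i^k:=1\quad\text{if }s=n.
\]
In the first case, the weight rises from $0$ to $1$ as $|\nabla_if(x^k)|$ goes from $\lambda/2$ to $3\lambda/4$. In both cases, $\omega^k$ has at most $s$ nonzero entries, and the support of $\omega^{k+1}$ is contained in $\mathcal J_k$. Let $\bar\omega^k:=\max\{\omega^k,\omega^{k+1}\}$ and
\[
 a_k:=\frac{\sum_i\bar\omega_i^k(z_i^k)^2}{(z^k)^Td^k}\qquad(a_k:=0\text{ if }z^k=0).
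\]

\begin{lem}\label{lem:trace}
After $N$ iterations, $\sum_{k<N}a_k\le3Ls+12s\bar M\sqrt{N\Delta/\mu}$.
\end{lem}

\begin{proof}
Let $\Phi_k:=\sum_i\omega_i^k\big((B_k)_{ii}+L\big)$. By Lemma~\ref{lem:order}, the diagonal entries of $B_k+LI$, $\hat B_k+LI$ and $U_kU_k^T$ lie in $[0,3L]$. In particular, $0\le\Phi_k\le3Ls$. If $s<n$, then $\lambda=2G/\sqrt s$, and the Cauchy--Schwarz inequality on the support of $\omega^{k+1}$ gives
\begin{equation}\label{eq:weights}
 \sum_i(\bar\omega_i^k-\omega_i^k)\le\frac4\lambda\sqrt s\,\|y^k\|\le\frac{2sL}G\|d^k\|.
\end{equation}
For $s=n$, the left-hand side is zero. Using the last claim of Lemma~\ref{lem:order} and $\sum_i\bar\omega_i^k\le2s$, we obtain
\begin{align*}
 \Phi_{k+1}&\le\sum_i\bar\omega_i^k\big((\hat B_k)_{ii}+L\big)
 =\sum_i\bar\omega_i^k\big((B_k)_{ii}+L+\theta_k(U_kU_k^T)_{ii}\big)-a_k\\
 &\le\Phi_k+\frac{6sL^2}G\|d^k\|+3sM\big(\|d^{k-1}\|+\|d^k\|\big)-a_k .
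\end{align*}
Summation yields $\sum_{k<N}a_k\le3Ls+6s\bar M\sum_{k<N}\|d^k\|$. By Lemma~\ref{lem:descent}, the last sum is at most $2\sqrt{N\Delta/\mu}$.
\end{proof}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $\eps\le\min\{G/25,\,4L^2/(s\bar M)\}$. Then Algorithm~\ref{alg} with $m=\lceil s\rceil$ and $\mu=\sqrt{s\bar M\eps}$ stops at an $\eps$-stationary point after at most
\[
 400\,\frac{\sqrt{s\bar M}\,\Delta}{\eps^{3/2}}+6L\sqrt{\frac s{\bar M\eps}}+3
\]
iterations, each of which evaluates one gradient.
\end{thm}

\begin{proof}
The bound on $\eps$ guarantees $\mu\le2L$. Suppose that none of $x^0,\dots,x^N$ is $\eps$-stationary. Call an iteration $k<N$ \emph{short} if $\|d^k\|<\eps/(4\mu)$. By Lemma~\ref{lem:descent}, at most $64\mu\Delta/\eps^2$ iterations are not short.

Let $k$ be short. Since $\mu^2\ge M\eps$, we have $\|d^k\|<\varrho$. Hence there is $u^k\in\partial\hat q_k(d^k)$ with $\|u^k\|\le\eps/2$, and
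\begin{equation}\label{eq:v}
 v^k:=u^k+y^k-(B_k+\mu I)d^k=u^k-z^k+(\theta_kU_kU_k^T-\mu I)d^k\in\partial\psi(x^{k+1}).
\end{equation}
We claim that
\begin{equation}\label{eq:support}
 x_i^{k+1}\ne0\quad\Longrightarrow\quad\omega_i^{k+1}=1 .
\end{equation}
This is trivial for $s=n$. Otherwise $\lambda^2\mu^2=4G^2\bar M\eps\ge4GL^2\eps\ge100L^2\eps^2$, so $\lambda\mu\ge10L\eps$ and $\lambda\ge5\eps$. The first expression in \eqref{eq:v} then gives
\[
 \|v^k\|\le\eps/2+5L\|d^k\|\le\lambda/10+\lambda/8<\lambda/4 .
\]
If $x_i^{k+1}\ne0$, then $v_i^k=\nabla_if(x^{k+1})\pm\lambda$, whence $|\nabla_if(x^{k+1})|\ge3\lambda/4$. This proves \eqref{eq:support}.

Now let $k-1$ and $k$ both be short, and put $\mathcal P:=\{i\mid\bar\omega_i^k=1\}$. By \eqref{eq:support}, the vectors $x^k$, $x^{k+1}$ and $d^k$ vanish outside $\mathcal P$. By Lemma~\ref{lem:residual}(a), so does $r(x^{k+1})$. Since $0\preceq\theta_kU_kU_k^T\preceq\frac32\mu I$, the second expression in \eqref{eq:v} yields
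\[
 \eps<\|r(x^{k+1})\|\le\|v^k_{\mathcal P}\|\le\eps/2+\|z^k_{\mathcal P}\|+\mu\|d^k\| .
\]
Thus $\|z^k_{\mathcal P}\|>\eps/4>\mu\|d^k\|$, and therefore
\[
 a_k\ge\frac{\|z_{\mathcal P}^k\|^2}{(z_{\mathcal P}^k)^Td_{\mathcal P}^k}\ge\frac{\|z_{\mathcal P}^k\|}{\|d^k\|}\ge\mu .
\]
Lemma~\ref{lem:trace} bounds the number of such $k$. With $s\bar M=\mu^2/\eps$, we arrive at
\[
 N\le1+\frac{128\mu\Delta}{\eps^2}+\frac{3Ls}\mu+12\sqrt{\frac{N\mu\Delta}{\eps^2}}
 \le1+\frac{200\mu\Delta}{\eps^2}+\frac{3Ls}\mu+\frac N2 .
\]
Hence $N\le2+400\mu\Delta/\eps^2+6Ls/\mu$, which proves the theorem.
\end{proof}

\begin{rem}\label{rem}
(a) With $m=n$ and unit weights, the proof uses neither $G$ nor the form of $\varphi$. Hence, for $\eps\le4L^2/(nM)$, the bound holds with $(n,M)$ in place of $(s,\bar M)$ for every proper, lower semicontinuous, convex $\varphi$.

(b) The theorem also covers the group regularizer $\lambda\sum_j\|x_{\mathcal I_j}\|$ tested in \cite{KL}. If the groups form a partition and have at most $p$ elements each, put $s:=\min\{n,4pG^2/\lambda^2\}$. In (S.4) and in the weights, replace $|\nabla_if|$ by the norm of the gradient block containing $i$. The vector of these numbers has norm at most $\sqrt p\,G$ and Lipschitz constant $\sqrt p\,L$, so the support bound and the final estimate in \eqref{eq:weights} persist. For $s<n$, we still have $\lambda^2s\ge4G^2$, and the remaining arguments apply blockwise.
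\end{rem}

\section{A Lower Bound for Deterministic Methods}\label{sec:lower}

An \emph{oracle call} for $f$ submits a query point $x$ and a vector $v$, and returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$. A \emph{deterministic method} chooses each call, and finally its output, as an arbitrary function of the previous answers. Let $\mathcal F(n,\lambda,G)$ be the class of all $f$ which satisfy Assumption~\ref{ass} with $x^0=0$ and $L=M=\Delta=1$, and for which $\|\nabla f\|\le G$ on all of $\R^n$. We denote by $N^*(n,\lambda,G,\eps)$ the smallest number of calls with which a deterministic method finds an $\eps$-stationary point of \eqref{eq:problem} for every $f$ in this class.

\subsection{Main Idea}

Subtracting $\lambda\one^Tx$ from $f$ turns the $\ell_1$-term into an exact penalty for the constraint $x\ge0$. The gradient bound allows this on about $s$ coordinates. On such an orthant, we construct an essentially quadratic problem which takes about $T\approx s/\log^2s$ calls to solve, although its objective decreases by only about $\sqrt T\eps^{3/2}$. We then force the method to solve many such problems, one after the other, in the same variables.

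Resisting oracles and chain-like functions are classical tools \cite{NY,CDHS}. The usual way to hide a chain is a rotation in a space whose dimension exceeds the number of calls. Here rotations are not available, because the orthant is known to the method, and the number of calls far exceeds the dimension.

A \emph{feasible direction} at $z\ge0$ is a unit vector $e$ with $e_i\ge0$ whenever $z_i=0$. The \emph{slope} of a function along $e$ is its directional derivative. From now on, $T$ is a sufficiently large even integer.

\begin{dfn}\label{dfn:lock}
A \emph{lock} with dimension $\bar n$, depth $D\ge\sqrt T$, resistance $Q$ and constant $C\ge1$ consists of a smooth function $g\ge0$ on $\R^{\bar n}$ and a family of pairs $(h,\tau)$ of smooth functions on $\R^{\bar n}$, called members, with the following properties.
\begin{itemize}
\item[(L1)] For all members and $j=1,2,3$, we have $\|\nabla^jg\|,\|\nabla^jh\|\le CT^{(3-j)/2}$, $\|\nabla^j\tau\|\le C$ and $|h|\le CDT$ on $\R^{\bar n}$.
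\item[(L2)] For all members, $g(0)\le CT^{3/2}$, $h(0)\le0$, and $g+h\ge-CD$ on $\R^{\bar n}_+$.
\item[(L3)] At each $z\ge0$, either $|h(z)|\le CD$ for all members, or there is one feasible direction along which $g$ and all functions $g+h$ have slope at most $-1$.
\item[(L4)] If a member satisfies $\tau(z)<1$ at $z\ge0$, then $g+h$ has slope at most $-1$ along some feasible direction at $z$.
\item[(L5)] For every deterministic method calling the oracle for $h$, there is a member such that $\tau\le0$ at the first $Q$ query points.
\end{itemize}
\end{dfn}

\noindent
Here $g$ is known, $h$ is hidden, and $\tau\ge1$ signals that the problem has been solved. Properties (L4) and (L5) give the lower bound. Property (L3) will allow us to pass from one member to another.

\subsection{Realization of a Lock in Almost Linear Dimension}

Put
\[
 \nu:=\lceil10^6\,T\log^2T\rceil,\qquad\delta:=(5760\log\nu)^{-1/2}.
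\]
For large $T$, we have $\nu>33T\delta^{-2}\log\nu$, and $\delta$ is as small as we wish. The first lemma replaces the rotation. It provides linear forms which are close to coordinates and vanish on all previous queries. Its determinant argument is akin to the analysis of online row sampling \cite{CMP}.

\begin{lem}\label{lem:hide}
Suppose that an opponent presents four vectors of $\R^\nu$ in each of $T$ rounds. Then one can respond in round $t$ with an index $i_t$ and vectors $w_t^1,w_t^2\in\R^\nu$ such that:
\begin{itemize}
\item[(a)] $e_{i_t}-w_t^1$ and $e_{i_t}-w_t^2$ are orthogonal to all vectors presented in rounds $1,\dots,t$.
\item[(b)] For $c=1,2$, the vectors $w_1^c,\dots,w_T^c$ are pairwise orthogonal and have norm $\delta$.
\item[(c)] The $i_t$ are distinct, and there are disjoint sets $\mathcal S=\{i_1,\dots,i_T\}$, $\mathcal B_1$, $\mathcal B_2$ such that every $w_t^c$ is supported in $\mathcal B_c$.
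\end{itemize}
\end{lem}

\begin{proof}
We maintain a partition of $\{1,\dots,\nu\}$ into $\mathcal S,\mathcal B_1,\mathcal B_2$ and a set $\mathcal U$ of unused indices, which initially contains all indices. For each $c$, write $\mathcal B=\mathcal B_c$ and $\mathcal W=\mathcal B_c\cup\mathcal U$. We keep a list of vectors and a matrix $A=A^c$, both initially empty. The submatrix $A_{\mathcal B}$ has full column rank, and every listed vector $a$ satisfies $a_{\mathcal W}\in\operatorname{range}A_{\mathcal W}$. The quotient
\[
 \Pi_c:=\det(A_{\mathcal B}^TA_{\mathcal B})\big/\det(A_{\mathcal W}^TA_{\mathcal W})\le1
\]
is initially one. We use three operations.

First, moving an index from $\mathcal U$ to a set other than $\mathcal B$ does not decrease $\Pi_c$.

Second, moving $i$ from $\mathcal U$ to $\mathcal B$ multiplies $\Pi_c$ by $1+l_i^c$, where $l_i^c:=A_i(A_{\mathcal B}^TA_{\mathcal B})^{-1}A_i^T$ and $A_i$ is the $i$th row.

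Third, we may add a vector $a$ to the list. If $a_{\mathcal W}\in\operatorname{range}A_{\mathcal W}$, nothing else changes. Otherwise, subtract a combination of the columns to obtain $a'$ with $A_{\mathcal B}^Ta'_{\mathcal B}=0$. Choose $i\in\mathcal W$ with maximal $|a_i'|>0$, move it to $\mathcal B$ if it is not already there, and append the column $a'$ to $A$. The denominator of $\Pi_c$ is multiplied by at most $\|a'_{\mathcal W}\|^2\le\nu(a_i')^2$. The numerator is multiplied by at least $(a_i')^2$. Indeed, if $i$ was in $\mathcal B$, the factor is $\|a'_{\mathcal B}\|^2$. If not, the new Gram matrix dominates $\operatorname{diag}(A_{\mathcal B}^TA_{\mathcal B},0)+(A_i,a_i')^T(A_i,a_i')$, formed with the old $A$ and $\mathcal B$, whose determinant is $(a_i')^2\det(A_{\mathcal B}^TA_{\mathcal B})$. Thus $\Pi_c$ shrinks by at most the factor $\nu$.

In round $t$, for each $c$, we list the four new vectors and, if $t>1$, the vector $w_{t-1}^c$. We then move one more unused index to $\mathcal B_c$, so that $A_{\mathcal B}$ has more rows than columns. Next, as long as $l_i^c>\delta^2$ for some $i\in\mathcal U$ and some $c$, we move $i$ to $\mathcal B_c$. Since $\Pi_c\le1$, the latter happens at most $5T\log\nu/\log(1+\delta^2)\le10T\delta^{-2}\log\nu$ times for each $c$ over all rounds. Including the $i_t$, at most $13T+20T\delta^{-2}\log\nu<\nu$ indices are ever used, so $\mathcal U$ never becomes empty.

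Finally, choose any $i_t\in\mathcal U$. The minimum norm solution of $A_{\mathcal B}^Tw=A_{i_t}^T$ has squared norm $l_{i_t}^c\le\delta^2$. Adding an element of the nontrivial kernel of $A_{\mathcal B}^T$, we obtain a solution of norm $\delta$, and $w_t^c$ is its extension by zeros. Then $a^Tw_t^c=a_{i_t}$ for all listed $a$. This proves (a). It also proves (b), because the earlier $w_j^c$ are listed and vanish at $i_t$. We end the round by moving $i_t$ to $\mathcal S$.
\end{proof}

\noindent
The vectors $w_t^1$ are small, but a sum of many of them has norm of order $\delta\sqrt T$. Random signs prevent such sums from having many large entries.

\begin{lem}\label{lem:signs}
Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. Let $w_1,\dots,w_T\in\R^\nu$ be pairwise orthogonal with norm $\delta$, where $w_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. Put $Y^{\mathcal I}:=\sum_{t\in\mathcal I}\sigma_tw_t$. With positive probability, every set $\mathcal I\subset\{1,\dots,T\}$ satisfies
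\begin{equation}\label{eq:signs}
 \big\|(12|Y^{\mathcal I}|-\one)_+\big\|\le\sqrt k,
\end{equation}
where $k$ is the number of maximal intervals of $\mathcal I$.
\end{lem}

\begin{proof}
The case $k=0$ is trivial. For fixed $\mathcal I$ and a fixed unit vector $a$, we have $a^TY^{\mathcal I}=\sum_t\sigma_tc_t$ with predictable coefficients satisfying $\sum_tc_t^2\le\delta^2$. For every $\alpha>0$, the process $\exp\big(\sum_{j\le t}(\alpha\sigma_jc_j-\alpha^2c_j^2/2)\big)$ is a supermartingale. Hence
\[
 \mathbb P\big(a^TY^{\mathcal I}\ge\sqrt k/24\big)\le\exp\big(-k/(1152\delta^2)\big)=\nu^{-5k}.
\]
There are at most $\nu^{2k}$ sets $\mathcal I$ with $k$ intervals and at most $\nu^k$ sets $\mathcal A$ of $k$ coordinates. The unit sphere of $\R^{\mathcal A}$ has a $\frac12$-net with at most $5^k\le\nu^k$ points. Since $\sum_{k\ge1}\nu^{-k}<1$, with positive probability $\|(Y^{\mathcal I})_{\mathcal A}\|<\sqrt k/12$ for all $k$, $\mathcal I$ and $\mathcal A$. In this event, fewer than $k$ entries of $12|Y^{\mathcal I}|$ are at least one. They lie in one set $\mathcal A$, and \eqref{eq:signs} follows.
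\end{proof}

\noindent
We now define the quadratic problem. Its variables are $x=(p,q,b)\in\R^{3\nu}$. With $\kappa:=10^4$, let
\[
 V(x):=\big(\|p\|^2+\|q\|^2+\kappa\|p+q+b-\one\|^2\big)^{1/2}.
\]
This is a Euclidean-type norm of $x-\bar x$, where $\bar x:=(0,0,\one)$, and it is equivalent to $\|x-\bar x\|$ with absolute constants. Given data as in Lemma~\ref{lem:hide} and signs $\sigma_t$, define the linear forms
\[
 \zeta_t(x):=\sigma_t(e_{i_t}-w_t^1)^T(p-q),\qquad
 \eta_t(x):=\begin{cases}(e_{i_t}-w_t^2)^Tq&\text{if }\sigma_t=1,\\(e_{i_t}-w_t^2)^Tp&\text{if }\sigma_t=-1,\end{cases}
\]
for $t=1,\dots,T$, and collect them in vectors $\zeta,\eta\in\R^T$. With the conventions $\zeta_0:=1$ and $\zeta_{T+1}:=0$, put
\[
 \bar h:=\sum_{t=1}^T\big(12\eta_t^2-\zeta_t^2-2\zeta_{t-1}\zeta_t\big),\qquad
 F_t:=-\frac{\partial\bar h}{\partial\zeta_t}=2(\zeta_{t-1}+\zeta_t+\zeta_{t+1}).
\]
A positive $\zeta_{t-1}$ pushes $\zeta_t$ upwards, while the term $12\eta_t^2$ discourages negative values of $\zeta_t$. The next lemma shows that the perturbations $w_t^c$ cannot interrupt this chain reaction.

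\begin{lem}\label{lem:chain}
There is an absolute constant $c_0>0$ with the following property for all large $T$. Assume that \eqref{eq:signs} holds for the vectors $w_t^1$. If $x\ge0$ and $\frac12V^2+\bar h$ has slope greater than $-c_0$ along every feasible direction at $x$, then $\zeta_t(x)\ge\frac12$ for $t=1,\dots,T$.
\end{lem}

\begin{proof}
In this proof, $O(a)$ denotes a scalar or vector of norm at most an absolute constant times $a$. Split the gradient at $x$ as $\rho+\xi$, where $\xi$ consists of its positive entries at indices with $x_i=0$. Testing the direction of $-\rho$ shows $\|\rho\|<c_0$. Since $\xi\ge0$ and $\xi^Tx=0$, each triple $(p_i,q_i,b_i)$ minimizes
\[
 \tfrac12\big(p_i^2+q_i^2+\kappa(p_i+q_i+b_i-1)^2\big)-\alpha_1p_i-\alpha_2q_i-\alpha_3b_i
\]
over $\R_+^3$, where the \emph{force} $\alpha$ is the corresponding part of $\rho-\nabla\bar h(x)$. By strong convexity, the minimizer is a Lipschitz function of $\alpha$ with an absolute constant. For $\alpha_3=0$, eliminating $b_i$ leaves the term $\frac\kappa2(p_i+q_i-1)_+^2$. This gives two facts:
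\begin{itemize}
\item[(i)] If $\alpha_3=0$, then $q_i\le(\alpha_2)_+$ and $p_i\le(\alpha_1)_+$.
\item[(ii)] If $\alpha=(a,-a,0)$, then $p_i-q_i=\sat(a)$. Here $\sat$ is the odd function with $\sat(a)=a$ on $[0,1]$ and $\sat(a)=(\kappa+a)/(\kappa+1)$ on $[1,\infty)$.
\end{itemize}

\emph{Step 1: Elimination of $\mathcal B_1$ and $\mathcal B_2$.} Let $(\hat p_t,\hat q_t)$ be $(p_{i_t},q_{i_t})$ if $\sigma_t=1$, and $(q_{i_t},p_{i_t})$ otherwise. Put
\[
 Y:=\sum_t\sigma_tF_tw_t^1,\qquad E:=\delta\big\|(|Y|-\one)_+\big\|+\|\rho\| .
\]
Up to $\rho$, the force at $i\in\mathcal B_1$ is $(-Y_i,Y_i,0)$, and the forces on $\mathcal B_2$ have total norm $O(\delta\|\eta\|)$. Therefore $p-q=-\sat(Y)+O(\|\rho\|)$ on $\mathcal B_1$, and $(p,q)=O(\delta\|\eta\|+\|\rho\|)$ on $\mathcal B_2$. We have $|\sat(Y)-Y|\le(|Y|-\one)_+$ and $\sigma_tY^Tw_t^1=\delta^2F_t$. Lemma~\ref{lem:hide}(b) thus yields, for small $\delta$,
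\begin{equation}\label{eq:reduced}
 \zeta=\hat p-\hat q+\delta^2F+O(E),\qquad\eta=\hat q+O(\delta^2\|\hat q\|+E).
\end{equation}

\emph{Step 2: Negative parts are small.} Up to $\rho$, the force on $(\hat p_t,\hat q_t,b_{i_t})$ is $(F_t,-F_t-24\eta_t,0)$. By (i) and \eqref{eq:reduced},
\[
 \hat q\le(F_--24\hat q)_++O(\delta^2\|\hat q\|+E).
\]
In each component, either the first term on the right vanishes or $\hat q_t\le(F_t)_-/24$. For small $\delta$, it follows that $\|\hat q\|\le\|F_-\|/12+O(E)$. On the other hand,
\[
 \|F_-\|\le6\|\zeta_-\|\le6\|\hat q\|+6\delta^2\|F_-\|+O(E).
\]
Hence $F_-$, $\hat q$ and $\eta$ are all $O(E)$. Put $X:=F_+$ and $\Psi(a):=\sat(a)+\delta^2a$. Now (ii) and \eqref{eq:reduced} give $\zeta=\Psi(X)+O(E)$, and so
\begin{equation}\label{eq:chain}
 X_t=2\big(\Psi(X_{t-1})+\Psi(X_t)+\Psi(X_{t+1})\big)+\chi_t,\qquad\chi=O(E),
\end{equation}
where $\Psi(X_0)$ and $\Psi(X_{T+1})$ stand for $1$ and $0$.

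\emph{Step 3: $F$ is almost piecewise constant.} Let $\mathcal I:=\{t\mid X_t\ge1\}$ have $k$ maximal intervals. For $t\notin\mathcal I$, we have $\Psi(X_t)\ge X_t$, so \eqref{eq:chain} implies
\begin{equation}\label{eq:wall}
 X_t+2\Psi(X_{t-1})+2\Psi(X_{t+1})\le|\chi_t| .
\end{equation}
Thus $X=O(E)$ outside $\mathcal I$. Moreover, $|\chi_t|\ge2$ for every $t\notin\mathcal I$ adjacent to $\mathcal I\cup\{0\}$, whence $\sqrt k=O(E+1)$.

On $[1,\infty)$, the function $\Psi$ is affine with slope at most $\frac1{12}$, and the equation $X^*=6\Psi(X^*)$ has a solution $X^*\in[1,12]$. Subtract this equation from \eqref{eq:chain} for $t\in\mathcal I$. Neighbors outside $\mathcal I$ occur at no more than $2k$ places, and each contributes at most $4$ in absolute value. Therefore
\[
 \|(X-X^*\one)_{\mathcal I}\|\le\tfrac12\|(X-X^*\one)_{\mathcal I}\|+O(E+\sqrt k).
\]
Altogether, $F$ differs by $O(E+1)$ from $X^*$ times the indicator vector of $\mathcal I$.

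\emph{Step 4: Conclusion.} By Step 3, $Y=X^*Y^{\mathcal I}+O(E+1)$. Together with \eqref{eq:signs}, this yields $\|(|Y|-\one)_+\|=O(E+1)$. By the definition of $E$, we get $E\le O(\delta(E+1))+c_0$, hence $E=O(\delta+c_0)$. For small $\delta$ and $c_0$, we conclude that $\|\chi\|<2$ and $\|\zeta-\Psi(X)\|\le\frac12$. By \eqref{eq:wall}, there is then no smallest index outside $\mathcal I$. So $X\ge\one$, and $\zeta\ge\frac12\one$.
\end{proof}

\noindent
For the rest of this section, fix a smooth function $\beta$ with $\beta=0$ on $(-\infty,0]$, $\beta=1$ on $[1,\infty)$, and $0\le\beta'\le2$.

\begin{prop}\label{prop:base}
For all large even $T$, there is a lock with dimension $3\nu$, depth $\sqrt T$, resistance $T/2$ and an absolute constant.
\end{prop}

\begin{proof}
Fix a smooth convex function $\Theta$ with $\Theta(a)=a^2/2$ for $a\le2$ which is affine for $a\ge3$. Define
\[
 g:=T^2\Theta(V/T),\qquad h:=\beta(2-V/T)\,\bar h,\qquad\tau:=\frac4T\sum_{t=T/2+1}^{T}\zeta_t .
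\]
The members are given by all data satisfying Lemma~\ref{lem:hide}(b), (c) and \eqref{eq:signs}. We first study these functions and rescale them at the end.

The function $h$ vanishes for $V\ge2T$, and $\|\nabla^jV\|=O(V^{1-j})$ away from $\bar x$. Hence $\|\nabla^jg\|,\|\nabla^jh\|=O(T^{2-j})$ for $j=1,2,3$, and $|h|=O(T^2)$. Moreover, $g(0)=O(T^2)$, $h(0)=0$, and $\tau$ is linear with $\|\nabla\tau\|=O(T^{-1/2})$.

Let $x\ge0$. Since $p+q\le\one+|p+q+b-\one|$, both $\|\zeta\|$ and $\|\eta\|$ are at most $a:=\sqrt T+(\kappa^{-1/2}+\delta)V$. The forms $\zeta_t,\eta_t$ vanish at $\bar x$, so $|\bar h|\le17a^2$ and $|\nabla\bar h^T(x-\bar x)|\le32a^2$. Including the cutoff, we obtain
\[
 \max\big\{|h(x)|,\ |\nabla h(x)^T(x-\bar x)|\big\}\le100a^2\le200T+V^2/4 .
\]
In particular, $g+h\ge-200T$ on the orthant. If $V^2\ge800T$, then
\[
 \nabla(g+h)(x)^T(x-\bar x)\ge\tfrac12V\min\{V,2T\},
\]
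and the same holds for $g$ alone. All these functions then have slope at most $-1$ along the feasible direction from $x$ towards $\bar x$, since $T$ is large. If $V^2<800T$, then $|h(x)|\le400T$, and $g+h=\frac12V^2+\bar h$ near $x$. In this case, $\tau(x)<1$ implies by Lemma~\ref{lem:chain} that some feasible direction has slope at most $-c_0$.

Now consider a deterministic method. In round $t\le T/2$, it submits a pair $(x,v)$. We present the $p$- and $q$-parts of $x$ and $v$ in Lemma~\ref{lem:hide}, obtain $i_t,w_t^1,w_t^2$, and draw $\sigma_t$ at random. However the process continues, the forms $\zeta_j,\eta_j$ with $j\ge t$ will vanish at $x$ and $v$. Since $\bar h$ couples only neighboring indices, $\bar h(x)$, $\nabla\bar h(x)$ and $\nabla^2\bar h(x)v$ depend only on the forms with $j\le t$. So the oracle answer for $h$ is already determined, and we return it. In the rounds $t>T/2$, we present zero vectors. By Lemma~\ref{lem:signs}, some outcome of the signs yields a member. For this member, $\tau=0$ at the first $T/2$ query points.

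We may assume $c_0\le1$. The functions $g(\sqrt Tz)/(c_0\sqrt T)$, $h(\sqrt Tz)/(c_0\sqrt T)$ and $\tau(\sqrt Tz)$ of $z$ then satisfy (L1)--(L5) with $D=\sqrt T$.
\end{proof}

\subsection{Repeated Use of the Same Variables}

The following result multiplies depth and resistance by the same factor and adds only few variables.

\begin{prop}\label{prop:compose}
Suppose that there is a lock with dimension $\bar n$, depth $D$, resistance $Q$ and constant $C$, and let $K\le T$ be a positive integer. Then there is a lock with dimension $\bar n+2K\lceil50\log(KQ+1)\rceil$, depth $KD$, resistance $KQ$, and a constant depending only on $C$.
\end{prop}

\begin{proof}
In this proof, the constants in $O(\cdot)$ depend only on $C$.

\emph{Step 1: Construction.} Let $l:=\lceil50\log(KQ+1)\rceil$, and consider the nonnegative unit vectors $(a,\one-a)/\sqrt l\in\R^{2l}$ with $a\in\{0,1\}^l$. By Hoeffding's inequality, each of them has an inner product above $0.6$ with at most a fraction $e^{-l/50}$ of them. A greedy selection thus gives a set $\mathcal C$ of more than $KQ$ such vectors with pairwise inner products at most $0.6$. For $y\in\R^{2l}$, write $[y]:=\sqrt{1+\|y\|^2}$. Distinct $u,u'\in\mathcal C$ satisfy $\|u+u'\|<1.8$. Therefore
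\begin{equation}\label{eq:cones}
 \text{for each }y,\text{ at most one }u\in\mathcal C\text{ satisfies }u^Ty\ge0.9[y].
\end{equation}

The new variables are $(y_1,\dots,y_K,z)$ with $y_j\in\R^{2l}$. A new member is specified by vectors $u_j\in\mathcal C$ and old members $(h_j,\tau_j)$ for $j=1,\dots,K$. Put $A:=1+80C$ and $R:=C_1D$, where $C_1\ge1$ will be chosen in dependence on $C$ only. Let $\Gamma$ be a smooth function with $0\le\Gamma'\le20$ and absolutely bounded $\Gamma'',\Gamma'''$ such that
\[
 \Gamma=0\text{ on }(-\infty,0],\qquad\Gamma'=20\text{ on }[1,2R+2],\qquad\Gamma'=0\text{ on }[2R+3,\infty).
\]
Define
\begin{gather*}
 t_j:=u_j^Ty_j-0.9[y_j],\qquad\vartheta_j:=\beta(2-t_j/R),\qquad S_j:=\sum_{i\le j}\vartheta_i^2,\qquad\pi_j:=\beta(S_j)-\beta(S_{j-1}),\\
 W_j:=Ah_j(z)-\beta(\tau_j(z))\big(\Gamma(t_j+2)-\Gamma(t_j)\big),\\
 g^+:=Ag(z)+\sum_j([y_j]-1),\qquad h^+:=\sum_j\big(\pi_jW_j-\Gamma(t_j)\big),\qquad\tau^+:=t_K .
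\end{gather*}
The $\pi_j$ are nonnegative and sum to at most one. They select the first block $j$ for which $t_j$ is not yet large; a related smooth indicator of progress is used in \cite{ACD}. Solving the $j$th problem releases $y_j$ along $u_j$, and this motion replaces the $j$th problem by the next one.

\emph{Step 2: Properties (L1)--(L3).} Let $\partial$ denote differentiation along a unit vector with blocks $v_1,\dots,v_K$ in the $y$-variables. We claim that, with an absolute constant $C_0$,
\begin{equation}\label{eq:pi}
 \sum_j|\partial^a\pi_j|\le C_0R^{-a},\qquad a=1,2,3.
\end{equation}
Where $\vartheta_i$ is not locally constant, we have $[y_i]\ge t_i\ge R$. Hence $|\partial^a\vartheta_i|$ is at most an absolute multiple of $(\|v_i\|/R)^a$. At a given point, let $J$ be the first index with $S_J\ge1$, or $J=K$ if there is none. All derivatives of $\pi_j$ with $j>J$ vanish there, and $S_J\le2$. The sums $\sum_{i\le J}R^a|\partial^a(\vartheta_i^2)|$ are absolutely bounded. For $a=1$, this follows from the Cauchy--Schwarz inequality and $S_J\le2$. For $a=2,3$, it follows from $\sum_i\|v_i\|^a\le1$. So the points
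\[
 (S_j,\ R\,\partial S_j,\ R^2\partial^2S_j,\ R^3\partial^3S_j),\qquad j=0,\dots,J,
\]
form a polygonal path of bounded length starting at zero. By the chain rule, $R^a\partial^a\beta(S_j)$ is a fixed smooth function of the $j$th point. This proves \eqref{eq:pi}.

We have $|W_j|=O(DT)$ and $\|\nabla^aW_j\|=O(T^{(3-a)/2})$. Since $R\ge D\ge\sqrt T$, the Leibniz rule and \eqref{eq:pi} give $|\partial^a\sum_j\pi_jW_j|=O(T^{(3-a)/2})$. By polarization, the full derivatives obey a bound of the same order. The sums of $[y_j]$ and of $\Gamma(t_j)$ are separable, so their gradients are $O(\sqrt K)$ and their second and third derivatives are $O(1)$. The first three derivatives of $\tau^+$ are $O(1)$, and $|\Gamma|=O(D)$. This proves (L1).

Clearly $g^+(0)=Ag(0)$ and $h^+(0)\le0$. The function $g+\sum_j\pi_jh_j$ is a convex combination of $g$ and the $g+h_j$, and (L2) follows. If the second alternative of (L3) holds at $z$, then $g^+$ and $g^++h^+$ have slope at most $-A+80C=-1$ along the same direction in the $z$-variables. Otherwise $|W_j|\le ACD+40$ for all $j$, and $|h^+|=O(KD)$. This proves (L3).

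\emph{Step 3: Property (L4).} Consider a nonnegative point with $t_K<1$. By the preceding paragraph, we may assume $|W_j|\le ACD+40$ for all $j$. Note that $u_i$ is always feasible in block $i$. Along it, $[y_i]$ has slope at most $1$, and $t_i$ has slope at least $0.1$.

Suppose first that $R<t_i<2R$ for some $i$. Along $u_i$, the term $[y_i]-\Gamma(t_i)$ has slope at most $-1$, and all $W_j$ have slope zero. By \eqref{eq:pi}, the factors $\pi_j$ contribute at most $C_0(ACD+40)/R$. We choose $C_1$ so that this is at most $\frac12$. The total slope is then at most $-\frac12$.

Otherwise, every $\vartheta_i$ equals $0$ or $1$ and has zero gradient. Let $j$ be the first index with $t_j\le R$. Then $\pi_j=1$, the other $\pi_i$ vanish, and all $\nabla\pi_i$ vanish. If $\tau_j(z)<1$, the direction from the old property (L4) has slope at most $-A+80C=-1$. If $\tau_j(z)\ge1$, the gradient of $g^++h^+$ with respect to $y_j$ is
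\[
 \hat y-\Gamma'(t_j+2)(u_j-0.9\hat y),\qquad\hat y:=y_j/[y_j].
\]
For $t_j\ge-1$, the slope along $u_j$ is again at most $-1$. For $t_j<-1$, we have
\[
 0\le u_j^T\hat y<0.9-[y_j]^{-1}\le0.9\big(1-[y_j]^{-2}\big)=0.9\|\hat y\|^2 .
\]
In particular, $[y_j]^{-1}<0.9$ and $\|\hat y\|^2>0.19$. The feasible direction $-\hat y/\|\hat y\|$ then has slope at most $-\|\hat y\|<-\frac13$. Multiplying $g^+$ and $h^+$ by $3$ gives (L4) and preserves the other properties.

\emph{Step 4: Property (L5).} At a point where $\tau_j(z)\le0$ and $t_i<0$ for all $i\ge j$, the function $h^+$ has the same value and derivatives as
\[
 h^{(j)}:=\sum_{i<j}\big(\pi_iW_i-\Gamma(t_i)\big)+\big(1-\beta(S_{j-1})\big)Ah_j(z).
\]
Given a deterministic method, we proceed in stages $j=1,\dots,K$ of $Q$ calls each. At the start of stage $j$, the data with indices $i<j$ and all earlier answers are fixed. We answer the next $Q$ calls according to $h^{(j)}$. Each answer can be computed from one oracle call for $h_j$, so this defines a deterministic method for the old lock. Choose $(h_j,\tau_j)$ such that $\tau_j\le0$ at these $Q$ query points. Then use \eqref{eq:cones} to choose $u_j$ such that $t_j<0$ at all $jQ$ query points so far.

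At the end, every query point of stage $j$ satisfies $\tau_j\le0$ and $t_i<0$ for all $i\ge j$. Hence all answers are correct for $h^+$, and $\tau^+<0$ at all $KQ$ query points.
\end{proof}

\subsection{The Complexity of the Regularized Problem}

\begin{thm}\label{thm:lower}
There is an absolute constant $\bar C$, and for each $\gamma\in(0,1]$ there are $c_\gamma,\eps_\gamma>0$, such that the following holds. Let $G\ge1$, $\eps\le\eps_\gamma$ and $s_\eps:=\min\{n,\,4G^2/\lambda^2,\,1/\eps\}$. If $s_\eps\ge\eps^{-\gamma}$ and $\lambda\ge\eps s_\eps$, then
\[
 \frac{c_\gamma}{\log s_\eps}\,\sqrt{s_\eps}\,\eps^{-3/2}\ \le\ N^*(n,\lambda,G,\eps)\ \le\ \bar C\sqrt{s_\eps}\,\eps^{-3/2}.
\]
The upper bound is attained by Algorithm~\ref{alg} if $s\le1/\eps$, and by the proximal gradient method otherwise.
\end{thm}

\begin{proof}
For $s\le1/\eps$, the upper bound is Theorem~\ref{thm:upper} with $1\le\bar M\le2$. Otherwise, it follows from the standard estimate $\psi(x+r(x))\le\psi(x)-\frac12\|r(x)\|^2$ for $L=1$.

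For the lower bound, let $\ell:=\lceil2/\gamma\rceil$. We start from Proposition~\ref{prop:base} and apply Proposition~\ref{prop:compose} $\ell$ times with the same $K\le T$. This gives a lock with depth $K^\ell\sqrt T$, resistance $Q=K^\ell T/2$, constant $C$ and dimension $\bar n\le CT\log^2T$, where $C\ge1$ depends only on $\gamma$. Let $T$ be the largest even integer not exceeding $s_\eps/(16C\log^2s_\eps)$, and put
\[
 K:=\Big\lfloor\big(6\sqrt6\,(C\eps)^{3/2}\sqrt T\big)^{-1/\ell}\Big\rfloor .
\]
For small $\eps$, the number $T$ is large, and $1\le K\le\eps^{-3\gamma/4}\le T$. Furthermore,
\[
 \bar n\le s_\eps/16,\qquad6CT\eps\le\eps s_\eps/2\le\tfrac12\min\{1,\lambda\}.
\]

Write $x=(x',x'')$ with $x'\in\R^{\bar n}$, and let $a:=\sqrt{6C\eps}$. For a member $(h,\tau)$, define
\[
 f_0(x'):=3\eps a\,(g+h)(x'/a),\qquad f(x):=f_0(x')-\lambda\one^Tx'.
\]
By (L1),
\[
 \|\nabla f_0\|\le6CT\eps,\qquad\|\nabla^2f_0\|\le\sqrt{6CT\eps}\le1,\qquad\|\nabla^3f_0\|\le1.
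\]
Hence $\|\nabla f\|\le\frac12+\lambda\sqrt{\bar n}\le\frac12+\frac G2\le G$. The objective is
\[
 \psi(x)=f_0(x')+2\lambda\|x'_-\|_1+\lambda\|x''\|_1 .
\]
Since $\|\nabla f_0\|\le\lambda/2$, we have $\psi(x)\ge f_0(x'_+)$. By (L2) and the choice of $T$ and $K$,
\[
 \psi(0)-\inf\psi\le3\sqrt6\,(C\eps)^{3/2}\big(T^{3/2}+K^\ell\sqrt T\big)\le\tfrac12+\tfrac12 .
\]
Thus $f\in\mathcal F(n,\lambda,G)$.

We claim that $\tau(x'/a)\le0$ implies $\dist(0,\partial\psi(x))\ge3\eps$. If $x'$ has a negative entry, the corresponding partial derivative of $\psi$ is at most $-\lambda\le-\eps s_\eps\le-3\eps$. If $x'\ge0$, the penalty term has slope zero along feasible directions, and (L4) gives a direction along which $\psi$ has slope at most $-3\eps$. This proves the claim.

Suppose that a method always returns an $\eps$-stationary point $x$ within $Q-2$ calls. Extend it by two calls, at $x$ and at $x+r(x)$. By Lemma~\ref{lem:residual}(b), the last query point satisfies $\dist(0,\partial\psi)\le2\eps$. Each call for $f$ can be simulated by one call for $h$, so this contradicts (L5) and the claim. Hence $N^*>Q-2$. Rounding $K$ down loses at most the factor $2^\ell$ in $Q$. So $Q$ is at least $\sqrt T\eps^{-3/2}$ times a constant depending on $\gamma$, and the theorem follows.
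\end{proof}

\noindent
The condition $\lambda\ge\eps s_\eps$ holds whenever $\lambda\ge1$ or $\lambda^3\ge4G^2\eps$. For example, let $G=1$, $\lambda=\eps^\alpha$ with $0<\alpha<\frac13$, and $n\ge4/\lambda^2$. Then the complexity is $\eps^{-3/2-\alpha}$ up to one logarithm. Since $\gamma$ is arbitrary, the theorem also excludes every uniform bound $O(s^a\eps^{-b})$ with $b<\frac32$, as well as every such bound with $b=\frac32$ and $a<\frac12$.

The construction applies to nonnegativity constraints as well.

\begin{cor}
Let $\varphi$ be the indicator function of $\R_+^n$, and consider all $f$ satisfying Assumption~\ref{ass}(a), (b) with $x^0=0$ and $L=M=\Delta=1$. If $\eps\le\eps_\gamma$ and $n\ge\eps^{-\gamma}$, then the deterministic complexity satisfies both bounds of Theorem~\ref{thm:lower} with $s_\eps=\min\{n,1/\eps\}$.
\end{cor}

\begin{proof}
The upper bound follows from Remark~\ref{rem}(a) and the proximal gradient estimate. For the lower bound, repeat the preceding proof with $f(x):=f_0(x')$, noting that $x+r(x)\ge0$.
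\end{proof}

\section{Final Remarks}\label{sec:final}

We have shown that limited memory quasi-Newton information has a worst-case benefit for nonconvex $\ell_1$-regularized problems of any size. With about $4G^2/\lambda^2$ stored vectors, the number of gradients drops from order $\eps^{-2}$ to order $(G/\lambda)\eps^{-3/2}$. In the range of Theorem~\ref{thm:lower}, no deterministic method improves on the better of these two bounds by more than a logarithm, whatever its memory.

The saving concerns evaluations of $f$. Our bound on the number of soft-thresholding operations is still of order $\eps^{-2}$. Algorithm~\ref{alg} also uses the constants $L$, $M$ and $G$, and we have not tested it numerically. Theorem~\ref{thm:upper} makes no statement about the standard L-BFGS and L-SR1 matrices used in \cite{KL}. It would be useful to combine our update with the adaptive choice of $\mu$ from that paper.

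On the side of lower bounds, we do not know whether the logarithm can be removed or whether randomization helps. Theorem~\ref{thm:lower} also leaves open the exact complexity for bounded $s$ and for weights $\lambda<\min\{1,s\eps\}$, where the penalty in our construction need not be exact.

\end{document}
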